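\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\mathbb{P}}
\newcommand{\q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The Limits of Intelligent Seeding for Correlated Erd\H os-R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seeds, which are vertices whose partners are known, help to align two graphs, and it has been suggested that well-chosen seeds help much more than arbitrary ones. We determine how much more, for exact recovery in correlated Erd\H os-R\'enyi graphs with $n$ vertices, fixed edge probability, and correlation $\varrho$. We first consider restricted-focus graph matching, which uses only seed-to-nonseed adjacency. For fixed $\varrho\in(0,1)$, the size of its smallest sufficient seed set is concentrated on two values, and is only $\Theta(\log\log n)$ below the threshold for arbitrary seeds. For $\varrho=n^{-\gamma+o(1)}\to0$ with $\gamma<1/2$, selection lowers the leading constant if and only if $\gamma>1/4$; we find the optimal constant and attain it in polynomial time. We then consider arbitrary estimators when $n\varrho^2\sim c\log n$ with $2<c<4$. A fraction $4/c-1$ of the vertices is necessary as seeds, however they are chosen, and adaptive queries with unbounded computation attain this fraction. In contrast, seeds chosen from the two graphs in one batch must include almost every vertex.
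\end{abstract}

\section{Background and Overview}

Graph matching seeks the bijection between the vertices of two graphs that induces the fewest edge disagreements. It is often used to estimate a latent alignment, and the task becomes easier when the alignment is known on a set of \emph{seeds}. Lyzinski, Fishkind and Priebe \cite{LFP} proved two consistency theorems for correlated Erd\H os-R\'enyi graphs. At a fixed edge probability, they showed that correlation of order $\sqrt{\log n/n}$ suffices without seeds. They also showed that, at a fixed correlation, $O(\log n)$ seeds suffice for \emph{restricted-focus graph matching} (RGM), a linear assignment problem built from the seed-to-nonseed adjacencies.

The seeds in their theorem are prescribed before the graphs are drawn. In their connectome experiments some seed sets did much better than others, and they single out the selection of good seeds as a central open question. Selection heuristics have since been proposed, based on entropy \cite{LSF} and on the uncertainty of a match \cite{MGT}. Here we ask how far the two theorems of \cite{LFP} can be improved by any method of selection, including one that already knows the latent alignment.

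For prescribed seeds much is now known. The first-order threshold for RGM is given by the database alignment theorem of Cullina, Mittal and Kiyavash \cite{CMK}. Sharp thresholds without seeds are due to Cullina and Kiyavash \cite{CK} and Wu, Xu and Yu \cite{WXY}. For sparse graphs, Mossel and Xu \cite{MX} showed that randomly seeding a fixed fraction of the vertices, less than one, does not lower the threshold for exact recovery. Fraiman and Nisenzon \cite{FN} treat the case in which almost all vertices are seeds. We know of no sharp results for chosen seeds under noise. The nearest are for a single random graph, where first-order asymptotics are known for identifying codes \cite{FMM} and for the metric dimension \cite{BMP}.

Our first main result is Theorem \ref{fixed}, which concerns RGM in the regime of \cite{LFP}. With an explicit constant $I$, prescribed seeds begin to succeed at $(2\log n-\frac12\log\log n)/I$ seeds, and the best seed set has size $(2\log n-\frac52\log\log n)/I+O(1)$. Inspecting only one of the graphs raises the success probability by at most $o(1)$. Thus the logarithmic seed requirement of \cite{LFP} cannot be improved by selection, even in its leading constant.

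Our second main result, Theorem \ref{weak}, shows that the value of selection for RGM has a phase transition at correlation $n^{-1/4}$. Polynomially below this correlation, and only then, selection saves a constant fraction of the seeds. A simple polynomial-time query rule asymptotically achieves the full saving. The curve in this theorem was found by Dai, Cullina and Kiyavash \cite{DCK} for a different quantity, the number of errors in Gaussian database alignment and planted matching. They also found that this number jumps to about $\sqrt n$ at the exact recovery threshold, and that jump is the source of our transition. Their converse is for independent Gaussian weights and is stated with probability $1-o(1)$. To exclude all seed sets at once, we prove a stretched-exponential bound for dependent scores, conditionally on one graph.

Our third main result, Theorem \ref{full}, concerns all estimators. Seeding a fraction $\sigma<1$ of the vertices by adaptive queries lowers the threshold for exact recovery from $n\varrho^2=4\log n$ to $n\varrho^2=4\log n/(1+\sigma)$, and no selection does better. Adaptivity is essential. If the seeds are requested in one batch, then even unlimited computation on both graphs leaves the threshold where it was.

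The results are stated in Section \ref{main}, the query rules are described in Section \ref{rules}, and the proofs are in Appendix \ref{app}.

\section{Seed Selection, Random Graph Setting, Main Results}\label{main}

All graphs are simple and have vertex set $V=\{1,\dots,n\}$. Logarithms are natural. An event holds \emph{with high probability} (whp) if its probability tends to $1$ as $n\to\infty$.

\subsection{Correlated Erd\H os-R\'enyi Graphs and Seeded Matching}

For $e\in\binom V2$, let $(A_e,B_e)$ be independent pairs of Bernoulli$(p)$ variables with correlation $\varrho$. The law of each pair is
\[
p_{11}=p^2+\varrho p(1-p),\qquad p_{00}=(1-p)^2+\varrho p(1-p),\qquad p_{01}=p_{10}=(1-\varrho)p(1-p).
\]
The graph $G_1$ has adjacency matrix $A$. The graph $G_2$ is obtained from $B$ by relabeling each vertex $v$ as $\Phi(v)$, where the \emph{latent alignment} $\Phi$ is an independent uniform permutation.

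For a seed set $U\subseteq V$, consider the bijections that agree with $\Phi$ on $U$. Let $\Psi(U)$ consist of those that minimize the number of edge disagreements. Let $\Psi_R(U)$, the solution set of RGM, consist of those that minimize the number of disagreements between $U$ and $V\setminus U$. We call $U$ \emph{good} if $\Psi_R(U)=\{\Phi\}$, and we define the random variable
\[
s_R:=\min\{|U|: U\text{ is good}\}.
\]
A lower bound on $s_R$ applies to every way of selecting seeds for RGM.

\subsection{Seed Rules}

A seed set is \emph{prescribed} if it does not depend on the data. A \emph{one-graph rule} computes $U$ from $G_1$. A \emph{batch rule} computes $U$ from $G_1$ and $G_2$. An \emph{adaptive rule} sees both graphs and queries values $\Phi(v)$ one at a time; its seed set consists of all the vertices queried. Rules may use $p$, $\varrho$ and independent randomness. An \emph{estimator} is a function of $(G_1,G_2,U,\Phi|_U)$.

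\subsection{Optimal Seeds for Restricted-focus Graph Matching}

Let $q_s$ be the probability that $\sum_{u\in U}(A_{vu}-A_{wu})(B_{vu}-B_{wu})\le0$ for $s$ prescribed seeds and two given nonseeds $v,w$. This is the event that RGM rates the exchange of $v$ and $w$ at least as highly as the truth. Put
\[
\mu_s:=\binom n2q_s,\qquad I:=-\log\left(1-2(\sqrt{p_{00}p_{11}}-p_{01})^2\right).
\]

\begin{theorem}\label{fixed}
Suppose $p,\varrho\in(0,1)$ are fixed. Then:\\
$i)$ There are deterministic integers
\[
s_n=\frac{2\log n-\frac52\log\log n}{I}+O(1)
\]
such that whp $s_R\in\{s_n-1,s_n\}$.\\
$ii)$ For any $s=s(n)\le n$, a prescribed set of $s$ seeds is good with probability $e^{-\mu_s}+o(1)$. A set of $s$ seeds selected by any one-graph rule is good with probability at most $e^{-\mu_s}+o(1)$.
\end{theorem}

We will see that $q_s$ is of order $s^{-1/2}e^{-Is}$. The transition in part ii therefore occurs at $s=(2\log n-\frac12\log\log n)/I+O(1)$, and perfect selection saves $(2/I)\log\log n+O(1)$ seeds.

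We next let the correlation vanish. Define
\[
c(\gamma):=\begin{cases}4,&0\le\gamma\le\frac14,\\ 2+4\sqrt{2\gamma(1-2\gamma)},&\frac14<\gamma<\frac12.\end{cases}
\]

\begin{theorem}\label{weak}
Suppose $p\in(0,1)$ is fixed, $\varrho\to0$, and $\varrho=n^{-\gamma+o(1)}$ for some $\gamma\in[0,\frac12)$. For each fixed $\epsilon\in(0,1)$:\\
$i)$ Whp $s_R\ge(c(\gamma)-\epsilon)\varrho^{-2}\log n$.\\
$ii)$ A polynomial-time adaptive rule whp selects a good set of at most $(c(\gamma)+\epsilon)\varrho^{-2}\log n$ seeds.\\
$iii)$ A prescribed set of $\lceil(4+\epsilon)\varrho^{-2}\log n\rceil$ seeds is whp good. A set of at most $(4-\epsilon)\varrho^{-2}\log n$ seeds selected by any one-graph rule is whp not good.
\end{theorem}

Note that $c(\gamma)>2$, so selection never halves the number of seeds in these regimes. The assumption that $p$ is fixed matters for this conclusion, as the next result shows.

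\begin{proposition}\label{sparse}
Suppose $\varrho\in(0,1]$ is fixed, $p\to0$ and $np\to\infty$. Then whp $s_R=(1+o(1))\log(np)/(\varrho p)$. For fixed $\epsilon>0$, a prescribed set of at most $\min\{n/2,(1-\epsilon)\log n/(\varrho p)\}$ seeds is whp not good.
\end{proposition}

For example, when $np=\log^2n$, selection saves a factor of order at least $\log n/\log\log n$.

\subsection{Optimal Seeds for Unrestricted Graph Matching}

For fixed $p$ and $n\varrho^2\sim c\log n$ with $c>4$, no seeds are needed (see Remark \ref{above}). The last theorem describes what happens below this threshold.

\begin{theorem}\label{full}
Suppose $p\in(0,1)$ is fixed and $n\varrho^2/\log n\to c\in(0,4)$. Let $\sigma^*:=\min\{1,4/c-1\}$. For each fixed $\epsilon\in(0,1)$:\\
$i)$ For every estimator, whp there is no set $U$ with $|U|\le(\sigma^*-\epsilon)n$ from which the estimator returns $\Phi$.\\
$ii)$ There is an adaptive rule (with no bound on its running time) whose seed set whp satisfies $|U|\le(\sigma^*+\epsilon)n$ and $\Psi(U)=\{\Phi\}$.\\
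$iii)$ For every batch rule that selects at most $(1-\epsilon)n$ seeds, every estimator returns $\Phi$ with probability $o(1)$.
\end{theorem}

For instance, at $c=3$ about a third of the vertices must be seeded adaptively, whereas one batch must contain $n-o(n)$ vertices. For proofs of all four results, see Appendix \ref{app}.

\section{Two Query Rules}\label{rules}

Let $a$ and $b$ be the adjacency matrices of $G_1$ and $G_2$, standardized by subtracting $p$ and dividing by $\sqrt{p(1-p)}$. Expanding squares shows that $\Psi(U)$ consists of the maximizers of $\sum_ea_eb_{\psi(e)}$. Likewise, $\Psi_R(U)$ consists of the maximizers of
\[
\sum_{w\notin U}X^U_{w\psi(w)},\qquad\text{where}\quad X^U_{ww'}:=\sum_{u\in U}a_{wu}b_{w'\Phi(u)}.
\]
Both rules begin with prescribed seeds, compute a tentative match $\psi$, and repair it. To \emph{trace} a vertex $w$, query $w$, then query $\psi^{-1}(\Phi(w))$, and continue in this way until $w$ recurs. Tracing reveals the whole cycle of $\psi^{-1}\Phi$ through $w$. It costs one query if $w$ was matched correctly.

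\subsection{The Restricted-focus Rule}\label{ruleR}

The parameters are an integer $s$ and a level $x>0$. Query a prescribed set $U_0$ of size $s$, and compute some $\psi\in\Psi_R(U_0)$ by applying the Hungarian algorithm to $X^{U_0}$. Then trace every nonseed $w$ with $X^{U_0}_{w\psi(w)}<x\sqrt{s\log n}$.

A mismatched vertex may well have a high score. We will show, however, that whp each cycle of mismatches contains a vertex with a low score.

\subsection{The Unrestricted Rule}\label{ruleG}

The parameters are $\sigma,\eta\in(0,1)$. Query a prescribed set $U_0$ of size $\lceil\sigma n\rceil$, and compute some $\psi\in\Psi(U_0)$ by exhaustive search. Write
\[
d(w,\psi):=\sum_{u\ne w}a_{wu}b_{\psi(w)\psi(u)}.
\]
While some nonseed $w$ has $d(w,\psi)<(1-\eta/4)\varrho n$, trace $w$, and change $\psi$ to agree with $\Phi$ on the traced cycle.

\section{Discussion}

For RGM in the dense regimes above, an optimal strategy to first order is to seed arbitrarily and then seed the doubtful vertices. Choosing $s$ seeds offers about $e^{s\log n}$ options, so it cannot overcome an obstacle that disappears with probability much smaller than $e^{-s\log n}$. At weak correlation, just below the threshold for prescribed seeds, that probability is already at most about $e^{-\sqrt n}$. Selection therefore starts to pay only when $s$ exceeds $\sqrt n$.

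Theorems \ref{fixed} and \ref{weak} are about RGM. They do not limit algorithms that also use nonseed-to-nonseed adjacency, such as the Frank-Wolfe method of \cite{LFP}. Nor do our results apply to heterogeneous graphs such as connectomes, where some vertices may be inherently better seeds. We leave two algorithmic questions open: whether the full saving in Theorem \ref{fixed} can be achieved in polynomial time, and whether the fraction $\sigma^*$ in Theorem \ref{full} can.

\appendix
\section{Proofs of the Main Results}\label{app}

Theorem \ref{fixed} is proved in Sections \ref{onefixed}--\ref{fixedii}, Theorem \ref{weak} in Sections \ref{weaklow} and \ref{weakup}, Proposition \ref{sparse} in Section \ref{sparsepf}, and Theorem \ref{full} in Sections \ref{fulli}--\ref{fulliii}.

Except where the randomness of $\Phi$ is used explicitly, we name the vertices of $G_2$ so that $\Phi=\id$. Then $a$ and $b$ are the standardizations of $A$ and $B$. A cycle $(w_1,\dots,w_\ell)$ of $\ell\ge2$ distinct nonseeds, with indices taken modulo $\ell$, is \emph{bad} for $U$ if
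\[
\sum_iX^U_{w_iw_{i+1}}\ge\sum_iX^U_{w_iw_i}.
\]
It is \emph{strictly bad} if the inequality is strict. A set $U$ is good if and only if it has no bad cycle.

\subsection{Supporting Results}

We often use the bounded differences inequality: a function of $N$ independent variables, each of which affects it by $O(1)$, deviates from its mean by $t$ or more with probability at most $2e^{-\Omega(t^2/N)}$.

The next lemma is Suen's inequality \cite[Theorem 2]{J}, specialized to events indexed by pairs. Combining it with a union bound over vertex sets is the method of \cite{FMM,BMP}.

\begin{lemma}\label{suen}
Let $z_1,\dots,z_m$ be i.i.d., and let $E_{vw}$ be the event that $(z_v,z_w)$ lies in a given symmetric set. Put $\pi_1=\p(E_{12})$ and $\pi_2=\p(E_{12}\cap E_{13})$. The probability that no $E_{vw}$ with $v\neq w$ occurs is at most $\exp\{-\binom m2\pi_1+m^3\pi_2e^{4m\pi_1}\}$.
\end{lemma}

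We also need the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}.

\begin{lemma}\label{lll}
Suppose each event $E_i$ is mutually independent of the events $E_j$ with $j\ne i$ and $j\not\sim i$. If $x_i\in[0,1)$ and $\p(E_i)\le x_i\prod_{j\sim i}(1-x_j)$ for all $i$, then no $E_i$ occurs with probability at least $\prod_i(1-x_i)$.
\end{lemma}

A superset of a good set need not be good. The following substitute for monotonicity lets us dispose of small seed sets.

\begin{lemma}\label{mono}
If $\varrho\in(0,1)$ and $U\subseteq U'$ are prescribed, then
\[
\p(U\text{ is good}\mid A)\le\p(U'\text{ has no strictly bad cycle}\mid A).
\]
\end{lemma}

\noindent{\bf Proof:} Condition on $A$. Present the rows $(B_{wu})_{u\in U'}$, $w\notin U'$, in a uniformly random order, and ask for that order. The function $\log p_{xy}$ is an affine function of $(x,y)$ plus a positive multiple of $xy$. Hence maximizing the total $X^{U'}$ score maximizes the posterior probability, and no procedure succeeds more often. This procedure fails whenever $U'$ has a strictly bad cycle. The competing procedure that maximizes the total $X^U$ score succeeds whenever $U$ is good. $\blacksquare$

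\begin{lemma}\label{mgf}
Suppose $p$ is fixed, $\varrho\to0$, and $\theta,\theta'=O(\varrho)$. Let $(a_i,b_i)$, $i\le k$, be independent copies of $(a_e,b_e)$, and let $\pi$ be a permutation of the indices with no fixed point. Then
\[
\E\exp\Big\{\theta\sum_ia_ib_{\pi(i)}-\theta'\sum_ia_ib_i\Big\}\le\exp\Big\{k\Big(\frac{\theta^2+\theta'^2}2-\theta'\varrho+O(\varrho^3)\Big)\Big\}.
\]
\end{lemma}

\noindent{\bf Proof:} It suffices to treat a single cycle, of length $\ell\ge2$. Let $\nu$ be the law of $a_e$. The pair $(a_e,b_e)$ has density $1+\varrho xy$ with respect to $\nu\otimes\nu$. The expectation therefore equals $\tr(KK')^\ell$, where $K$ and $K'$ are the operators on $L^2(\nu)$ with kernels $e^{\theta xy}$ and $(1+\varrho xy)e^{-\theta'xy}$.

In the orthonormal basis $\{1,x\}$, their upper left entries are $1+\theta^2/2+O(\varrho^3)$ and $1+\theta'^2/2-\theta'\varrho+O(\varrho^3)$. Their off-diagonal entries are $O(\varrho^2)$, and their lower right entries are $O(\varrho)$. All entries of $KK'$ other than the upper left are thus $O(\varrho^2)$, and
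\[
\|KK'\|_F=1+(\theta^2+\theta'^2)/2-\theta'\varrho+O(\varrho^3).
\]
Finally, $\tr(KK')^\ell\le\|KK'\|_F^\ell$ for $\ell\ge2$. $\blacksquare$

\subsection{Under Hypotheses of Theorem \ref{fixed}, the Probability that One Set Is Good}\label{onefixed}

The summands defining $q_s$ equal $1$ with probability $2p_{00}p_{11}$, equal $-1$ with probability $2p_{01}^2$, and are otherwise $0$. Their mean is positive, and the minimum of their moment generating function is $e^{-I}$. The lattice case of the Bahadur-Rao theorem \cite[Theorem 3.7.4]{DZ} gives, for a constant $C_0>0$,
\begin{equation}\label{BR}
q_s\sim C_0s^{-1/2}e^{-Is}\qquad(s\to\infty).
\end{equation}

For longer cycles we use the trace bound of \cite{CMK}. Let $Z=(\sqrt{p_{xy}})_{x,y\in\{0,1\}}$ and $M=ZZ^T$. Then $\tr M=1$ and $\tr M^2=1-2\det M=e^{-I}$. Define $J$ by $e^{-3J}=\tr M^3$. Both eigenvalues of $M$ are positive, so $J>I/2$.

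Fix $U$ of size $s$. A cycle is bad exactly when $\prod_{u\in U}\Lambda_u\ge1$, where
\[
\Lambda_u:=\prod_i\frac{p_{A_{w_iu}B_{w_{i+1}u}}}{p_{A_{w_iu}B_{w_iu}}}.
\]
Since $\E\sqrt{\Lambda_u}=\tr M^\ell$, Markov's inequality gives
\begin{equation}\label{long}
\p(\text{a given cycle of length }\ell\ge3\text{ is bad})\le e^{-J\ell s}.
\end{equation}
Let $g_U$ be the probability that the pair $\{v,w\}$ is bad, conditional on the adjacencies between $v$ and $U$ in both graphs. Given $(A_{vu},B_{vu})=(x,y)$, the mean of $\sqrt{\Lambda_u}$ is $(MZ)_{xy}/Z_{xy}$. Hence
\begin{equation}\label{cherry}
\E g_U^2\le\|MZ\|_F^{2s}=e^{-3Js}.
\end{equation}

Say that $s$ is \emph{critical} if $s=(2/I+o(1))\log n$. For critical $s$ we have
\[
q_s=n^{-2+o(1)},\qquad\mu_s=n^{o(1)},\qquad ne^{-Js}=n^{-\Omega(1)},
\]
and replacing $n$ by $n-O(s)$ in the definition of $\mu_s$ changes it by $o(1)$. We claim that, for critical $s$,
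\begin{equation}\label{one}
\p(U\text{ is good})=e^{-\mu_s+o(1)}.
\end{equation}
The upper bound follows from Lemma \ref{suen} and (\ref{cherry}), with $z_w$ the adjacencies between the nonseed $w$ and $U$.

For the lower bound, let $\delta=n^{-1/2}$, and give each cycle $\Gamma$ the weight $x_\Gamma=e^{\delta|\Gamma|}\p(\Gamma\text{ is bad})$. There are at most $n^\ell/\ell$ cycles of length $\ell$, so (\ref{long}) gives $\sum_{|\Gamma|\ge3}|\Gamma|x_\Gamma=o(1)$. Thus $\sum_\Gamma x_\Gamma=\mu_s+o(1)$. By symmetry, the cycles through any given vertex have total weight $n^{-1+o(1)}\le\delta/2$. The product of $1-x_{\Gamma'}$ over the cycles $\Gamma'$ meeting $\Gamma$ is therefore at least $e^{-\delta|\Gamma|}$. Lemma \ref{lll} applies, and gives $\p(U\text{ is good})\ge\prod_\Gamma(1-x_\Gamma)=e^{-\mu_s+o(1)}$.

\subsection{Proof of Theorem \ref{fixed}, Part i}

Fix $\xi>0$ with $(1-\xi)e^I>1+2\xi$, and let $s_n$ be the least $s$ with $\mu_s\le(1-\xi)s\log n$. By (\ref{BR}), $s_n$ is critical and $\mu_{s_n}=\Theta(\log^2n)$. This gives the stated formula for $s_n$.

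\emph{Existence.} Let $s=s_n$, and let $U,U'$ be $s$-sets with $|U\cap U'|=i$. Fix a pair of vertices outside $U\cup U'$. The indicator $f_U$ that it is bad for $U$ is a symmetric function of $s$ i.i.d.\ variables, one for each seed. In the orthogonal (Hoeffding) decomposition of $f_U$, conditioning on $i$ of these variables retains a fraction $\binom ij/\binom sj\le i/s$ of the variance in each degree $j\ge1$. The covariance of $f_U$ and $f_{U'}$ is the variance of this conditional expectation, so
\[
\E f_Uf_{U'}\le q_s^2+(i/s)q_s.
\]
Apply Lemma \ref{suen} on $V\setminus(U\cup U')$ to the event that a pair is bad for $U$ or for $U'$. Here $(2-i/s)q_s-q_s^2\le\pi_1\le2q_s$, and $\pi_2\le\E(g_U+g_{U'})^2\le4e^{-3Js}$. Uniformly in $i$, we get
\[
\p(U\text{ and }U'\text{ are good})\le e^{-2\mu_s+i\mu_s/s+o(1)}\le e^{-2\mu_s+o(1)}n^{(1-\xi)i}.
\]
The fraction of pairs of $s$-sets with intersection of size $i$ is at most $(s^2/n)^i$. By (\ref{one}), the number $N$ of good $s$-sets therefore satisfies
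\[
\frac{\E N^2}{(\E N)^2}\le e^{o(1)}\sum_{i\ge0}(s^2n^{-\xi})^i=1+o(1).
\]
So whp $N>0$.

\emph{Nonexistence.} By the minimality of $s_n$ and (\ref{BR}), we have $\mu_{s_n-j}\ge(1+\xi)s_n\log n$ for each fixed $j\ge2$ and large $n$. By (\ref{one}) and a union bound, whp no set of size $s_n-j$ is good.

It remains to treat all sizes up to $s':=s_n-j_0$, where $j_0$ is a constant of our choice. With $s'$ seeds, a pair is strictly bad with probability between $2p_{01}^2q_{s'-1}$ and $q_{s'}$. For $j_0$ large enough, the expected number of strictly bad pairs is at least $2s_n\log n$. By Lemma \ref{suen} and (\ref{cherry}), there is no such pair with probability at most $(1+o(1))n^{-2s_n}$. By Lemma \ref{mono}, each set of size at most $s'$ is good with at most this probability. There are at most $n^{s_n}$ such sets. $\blacksquare$

\subsection{Proof of Theorem \ref{fixed}, Part ii}\label{fixedii}

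By passing to subsequences, assume that $s/\log n$ has a limit in $[0,\infty]$. If the limit is below $2/I$, then $\mu_s\to\infty$ and part i applies. If it is above $2/I$, then $\mu_s\to0$, and a prescribed set is whp good by (\ref{long}) and a union bound. So suppose $s$ is critical. The claim for prescribed sets then follows from (\ref{one}).

Let $r=\lceil\log^3n\rceil$, and take $r$ copies of $B$ that are conditionally independent given $A$. For an $s$-set $U$, the moment $\E[\p(U\text{ is good}\mid A)^r]$ is at most the probability that no pair is bad in any copy.

For a pair $\{v,w\}$, put $h=\E[\sqrt{\Lambda_u}\mid A]$. If $A_{vu}=A_{wu}$, then $h=1$. Otherwise
\[
h=\Big(\sum_y\sqrt{\p(B_e=y\mid A_e=0)\,\p(B_e=y\mid A_e=1)}\Big)^2\in(0,1).
\]
Thus $\E h^2<\E h=e^{-I}$, and the pair is bad in two given copies with probability at most $(\E h^2)^s=n^{-2-\Omega(1)}$.

Apply Lemma \ref{suen} to the event that a pair is bad in some copy. By inclusion-exclusion, $rq_s-r^2n^{-2-\Omega(1)}\le\pi_1\le rq_s$. By (\ref{cherry}) and Cauchy-Schwarz, $\pi_2\le r^2e^{-3Js}$. Hence $\E[\p(U\text{ is good}\mid A)^r]\le e^{-r\mu_s+o(1)}$. The success probability of any one-graph rule is at most
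\[
\E\max_{|U|=s}\p(U\text{ is good}\mid A)\le\left(n^se^{-r\mu_s+o(1)}\right)^{1/r}=e^{-\mu_s+o(1)}.\qquad\blacksquare
\]

\subsection{Proof of the Lower Bounds in Theorem \ref{weak}}\label{weaklow}

In this subsection and the next, $\lambda>0$ is fixed and $s=\lceil\lambda^2\varrho^{-2}\log n\rceil$. Thus $s=n^{2\gamma+o(1)}=o(n)$. For a set $U$ of $s$ seeds we write $Y=X^U/\sqrt{s\log n}$.

\begin{lemma}\label{cycles}
Suppose $\kappa\in(0,1)$ and $\lambda<\sqrt{2\kappa}+\sqrt{2(1-\kappa)}$. There is an $\eta>0$ such that whp
\[
\max_{|U|\le s}\p(U\text{ is good}\mid A)\le\exp(-n^{\kappa+\eta}).
\]
\end{lemma}

\noindent{\bf Proof:} By Lemma \ref{mono}, it suffices to bound the conditional probability that a set $U$ of size exactly $s$ has no strictly bad cycle.

Call $W\subseteq V\setminus U$ \emph{regular} if
\[
\Big|\sum_{u\in U}a_{wu}a_{w'u}-s\mathbf 1\{w=w'\}\Big|\le s\sqrt\varrho\qquad\text{for all }w,w'\in W.
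\]
Since $s\varrho/\log n\to\infty$, a given pair or singleton violates this inequality with probability at most $n^{-3}$. Violations on disjoint vertex sets are independent. Deleting a maximal family of disjoint violations leaves a regular set. So if there is no regular set of size at least $n/2$, then there are at least $n/5$ disjoint violations, which has probability at most $(n^2\cdot n^{-3})^{n/5}$. There are at most $2^n$ choices of $U$, so whp every $U$ has a regular set $W$ with $|W|\ge n/2$. Fix such $A$, $U$ and $W$. All probabilities below are conditional on $A$.

Let $z,w,w'\in W$ be distinct, and put $\mathbf y=(Y_{zz},Y_{wz},Y_{w'z})$. This is a linear function of the variables $b_{zu}$, $u\in U$. These are independent and bounded, with means $\varrho a_{zu}$ and variances $1+O(\varrho)$. For fixed $t\in\mathbb R^3$, write $\tau_u=\sqrt{\log n/s}\,(t_1a_{zu}+t_2a_{wu}+t_3a_{w'u})=O(\varrho)$. Taylor expansion and regularity give
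\[
\log\E n^{\langle t,\mathbf y\rangle}=\sum_{u\in U}\left(\varrho a_{zu}\tau_u+\tfrac12\tau_u^2+O(\varrho^3)\right)=\left(\lambda t_1+\tfrac12\|t\|^2+o(1)\right)\log n.
\]
By the G\"artner-Ellis theorem \cite[Theorem 2.3.6]{DZ}, $\mathbf y$ satisfies a large deviation principle with speed $\log n$ and rate $\frac12\|\mathbf y-(\lambda,0,0)\|^2$. This holds along every sequence of admissible $A,U,W,z,w,w'$, so the resulting estimates are uniform. Set
\begin{equation}\label{level}
x=\frac{\lambda\sqrt\kappa}{\sqrt\kappa+\sqrt{1-\kappa}},\qquad\alpha=\frac{x^2}2,\qquad\beta=1-\frac{(\lambda-x)^2}2.
\end{equation}
The hypothesis on $\lambda$ says that $\alpha<\kappa<\beta$. Since $0<x<\lambda$, we have
\[
\p(Y_{zz}<x<Y_{wz})=n^{\beta-1-\alpha+o(1)},\qquad\p(Y_{zz}<x<\min\{Y_{wz},Y_{w'z}\})=n^{\beta-1-2\alpha+o(1)}.
\]

Call $z\in W$ \emph{weak} if $Y_{zz}<x$, and for $w\neq z$ draw an arc $w\to z$ if $Y_{wz}>x$. A directed cycle of weak vertices is strictly bad. Let $k=\lceil n^\alpha\rceil$, and fix a $k$-set $S\subseteq W$. For $z\in W\setminus S$, let $N_z$ count the $w\in S$ with $Y_{zz}<x<Y_{wz}$. Both $\E N_z$ and $\E N_z^2$ equal $n^{\beta-1+o(1)}$. Hence
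\[
\p(N_z>0)\ge(\E N_z)^2/\E N_z^2=n^{\beta-1+o(1)}.
\]
The variables $N_z$ depend on different rows of $b$, and so are independent. Consequently, except with probability
\[
n^k\exp(-n^{\beta+o(1)})=\exp(-n^{\beta+o(1)}),
\]
every $k$-subset of $W$ sends an arc to a weak vertex outside itself.

On this event there are more than $k$ weak vertices, since otherwise some $k$-set would contain them all. The digraph on the weak vertices has a cycle, since otherwise the last $k$ vertices of a topological order would send no arc to the other weak vertices. As $\beta>\kappa$, the lemma follows. $\blacksquare$

\medskip
For part i, apply the lemma with $\kappa=\max\{2\gamma,\frac12\}$ and $\lambda^2=c(\gamma)-\epsilon$, noting that $c(\gamma)=(\sqrt{2\kappa}+\sqrt{2(1-\kappa)})^2$. There are at most $(n+1)^s=\exp(n^{2\gamma+o(1)})$ sets of size at most $s$, so whp none is good. For the lower bound in part iii, apply the lemma with $\kappa=\frac12$ and $\lambda^2=4-\epsilon$. No union bound is needed, because the selected set is independent of $B$ given $A$. $\blacksquare$

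\subsection{Proof of the Upper Bounds in Theorem \ref{weak}}\label{weakup}

Let $Y$ be the score matrix of a prescribed $s$-set $U_0$. For a cycle $\Gamma=(w_1,\dots,w_\ell)$, put $F_\Gamma=\sum_iY_{w_iw_{i+1}}$ and $D_\Gamma=\sum_iY_{w_iw_i}$. Applying Lemma \ref{mgf} to each seed gives, for fixed $t,t'$ and uniformly in $\Gamma$,
\begin{equation}\label{chern}
\E n^{tF_\Gamma-t'D_\Gamma}\le n^{\ell(t^2/2+t'^2/2-t'\lambda+o(1))}.
\end{equation}
Taking $t=t'=\lambda/2$ shows that $\Gamma$ is bad with probability at most $n^{-\ell(\lambda^2/4-o(1))}$. So $U_0$ is whp good if $\lambda>2$. This finishes part iii, and proves part ii for $\gamma\le\frac14$.

Now let $\kappa=2\gamma>\frac12$ and $\lambda^2=c(\gamma)+\epsilon/2$, and run the rule of Section \ref{ruleR} with $x$ as in (\ref{level}). This time
\[
x>\lambda/2,\qquad x^2/2>\kappa,\qquad(\lambda-x)^2/2>1-\kappa.
\]
For a small enough fixed $\eta>0$, whp both of the following hold.
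\begin{itemize}
\item[(a)] No cycle satisfies both $F_\Gamma\ge(x-\eta)|\Gamma|$ and $F_\Gamma\ge D_\Gamma-\eta|\Gamma|$.
\item[(b)] Every set $S$ of at least $k:=\lceil n^{\kappa-\eta}\rceil$ nonseeds has $\sum_{w\in S}Y_{ww}\ge x|S|$.
\end{itemize}
Indeed, a cycle of length $\ell$ violating (a) has
\[
xF_\Gamma-(\lambda-x)D_\Gamma=(2x-\lambda)F_\Gamma+(\lambda-x)(F_\Gamma-D_\Gamma)\ge\ell\big((2x-\lambda)x-x\eta\big).
\]
By (\ref{chern}), this has probability at most $n^{-\ell(x^2/2+(\lambda-x)^2/2-x\eta-o(1))}=n^{-\ell(1+\Omega(1))}$, and a union bound proves (a). For (b), it suffices to consider sets of size exactly $k$. By (\ref{chern}) with $t=0$ and $t'=\lambda-x$, each fails with probability at most $n^{-k((\lambda-x)^2/2-o(1))}$. There are at most $n^{k(1-\kappa+\eta+o(1))}$ such sets, which proves (b).

Every nontrivial cycle $\Gamma$ of the tentative match $\psi$ has $F_\Gamma\ge D_\Gamma$, by optimality. By (a), it contains a vertex $w$ with $Y_{w\psi(w)}<x$, and so it is traced. The set $U_1$ of additional seeds therefore consists of the vertices moved by $\psi$ and the fixed points with $Y_{ww}<x$. Each nontrivial cycle of $\psi$ has $D_\Gamma\le F_\Gamma<x|\Gamma|$. So if $U_1$ is nonempty, the average of $Y_{ww}$ over $U_1$ is below $x$. By (b), $|U_1|<k=o(s)$.

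Finally, the adjacencies between $U_1$ and the remaining nonseeds played no part in determining $U_1$. Conditionally on $U_1$, whp every entry of $X^{U_1}$ on the remaining nonseeds is
\[
O\big(\varrho|U_1|+\sqrt{|U_1|\log n}\big)=o(\sqrt{s\log n}).
\]
A bad cycle for $U_0\cup U_1$ would then have $F_\Gamma\ge D_\Gamma-\eta|\Gamma|$. Since it avoids $U_1$, it would also have $D_\Gamma\ge x|\Gamma|$. This contradicts (a), so $U_0\cup U_1$ is good. $\blacksquare$

\subsection{Proof of Proposition \ref{sparse}}\label{sparsepf}

RGM maximizes $\sum_wN_{w\psi(w)}$, where $N_{ww'}=\sum_{u\in U}A_{wu}B_{w'u}$. Two nonseeds with $N_{ww}=0$ form a bad pair. For prescribed $U$, these events are independent over $w$ and have probability $(1-p_{11})^{|U|}$, where $p_{11}\sim\varrho p$. This proves the claim about prescribed sets.

Put $d=np$ and fix $\epsilon\in(0,1)$. If $|U|\le(1-\epsilon)\log d/(\varrho p)$, the expected number of nonseeds with $N_{ww}=0$ is at least $d^{\epsilon/2}/p$. So $U$ is good with probability $\exp(-\Omega(d^{\epsilon/2}/p))$. There are only $\exp(O(\log^2d/p))$ such sets, which proves the lower bound.

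The upper bound follows the alteration argument for dominating sets \cite[Theorem 1.2.2]{AS}. Prescribe $U_0$ of size $\lceil(1+\epsilon)\log d/(\varrho p)\rceil$, and let $U_1$ consist of the nonseeds with $N_{ww}\le2\delta\log d$. For small fixed $\delta>0$, a Chernoff bound gives $\E|U_1|\le nd^{-1-\epsilon/2}$. So whp $|U_1|=o(|U_0|)$.

Each of $U_0$ and $U_1$ contributes to an off-diagonal entry a variable dominated by Binomial$(|U_0|,p^2)$, in the second case conditionally on $U_1$. Such a variable exceeds $\delta\log d$ with probability at most $(O(p))^{\delta\log d}$. This is $n^{-\omega(1)}$, because $\log d$ and $\log(1/p)$ both diverge and have sum $\log n$. Thus, for the seed set $U_0\cup U_1$, whp every diagonal entry exceeds every off-diagonal entry. $\blacksquare$

\subsection{Proof of Theorem \ref{full}, Part i}\label{fulli}

For $S\subseteq V$, let $L_S=\prod_{e\subseteq S}(1+\varrho a_eb_e)$. Each $\log(1+\varrho a_eb_e)$ is $O(\varrho)$ and has mean $\varrho^2/2+O(\varrho^3)$. Let $\Upsilon$ be the event that, for all $S\subseteq V$,
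\begin{equation}\label{typ}
\Big|\sum_{e\subseteq S}(a_eb_e-\varrho)\Big|\le C|S|\sqrt n\qquad\text{and}\qquad|\log L_S-\E\log L_S|\le C\varrho|S|\sqrt n.
\end{equation}
For a large enough constant $C$, each $S$ fails with probability at most $e^{-n}$, so $\Upsilon$ holds whp. On $\Upsilon$, uniformly in $S$,
\begin{equation}\label{LS}
\log L_S=\frac c4\cdot\frac{|S|^2}n\log n+o(n\log n).
\end{equation}

Fix $U$ with $|U|=\sigma n$ and $\sigma\le\sigma^*-\epsilon$. Let $\q_U$ be the model in which $A_e$ and $B_e$ have correlation $\varrho$ for $e\subseteq U$ and are otherwise independent. Under $\q_U$, given $(G_1,G_2,\Phi|_U)$, the permutation $\Phi$ is uniform over the $(n-|U|)!$ extensions of $\Phi|_U$. The density of $\p$ with respect to $\q_U$ is $L_V/L_U$. By (\ref{LS}), the probability that $\Upsilon$ holds and the estimator returns $\Phi$ from $U$ is at most
\[
\frac{\exp\{\frac c4(1-\sigma^2)n\log n+o(n\log n)\}}{(n-|U|)!}=\exp\Big\{-(1-\sigma)\Big(1-\frac{c(1+\sigma)}4\Big)n\log n+o(n\log n)\Big\}.
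\]
The two factors in parentheses are at least $\epsilon$ and $c\epsilon/4$. Summing over at most $2^n$ sets $U$ completes the proof. $\blacksquare$

\subsection{Proof of Theorem \ref{full}, Part ii}

If $c\le2$, query every vertex. Otherwise, fix $\sigma$ with $\sigma^*<\sigma<\min\{1,\sigma^*+\epsilon/2\}$, and fix $\eta\in(0,1)$ with $(1-\eta)^2c(1+\sigma)>4$. Run the rule of Section \ref{ruleG}.

\emph{Uniform estimates.} Let $\psi\ne\id$ fix $U_0$ pointwise, let $S$ be the set of vertices that it moves, and let $k=|S|$. The number of pairs meeting $S$ is
\[
N_k=k(n-1)-\binom k2\ge\frac{k((1+\sigma)n-1)}2.
\]
Let $F_\psi$ and $D_S$ be the sums of $a_eb_{\psi(e)}$ and of $a_eb_e$ over these pairs. Then $\psi$ has no more disagreements than $\id$ exactly when $F_\psi\ge D_S$.

The map $\psi$ permutes these pairs and fixes at most $k/2$ of them. The fixed pairs contribute $O(k)$ to $F_\psi$. Applying Lemma \ref{mgf} to the others, with $\theta=(1-\eta)\varrho$ and $\theta'=0$, gives
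\[
\p\big(F_\psi\ge(1-\eta)\varrho N_k\big)\le n^{-k((1-\eta)^2c(1+\sigma)/4-o(1))}.
\]
There are at most $n^k$ choices of $\psi$. So whp, for all of them,
\begin{equation}\label{false}
F_\psi<(1-\eta)\varrho N_k\qquad\text{and}\qquad\sum_{e\subseteq S}a_eb_{\psi(e)}\le C'k^{3/2}\sqrt{\log n}.
\end{equation}
The second bound, with a large constant $C'$, comes from the bounded differences inequality, since the sum has mean at most $\varrho k/2$. From now on assume (\ref{false}) and $\Upsilon$.

Applying (\ref{typ}) to $V$ and to $V\setminus S$ gives, for every $k$-set $S$,
\begin{equation}\label{true}
D_S\ge\varrho N_k-2Cn^{3/2}.
\end{equation}
Let $S_0$ be the set moved by the initial match $\psi_0$. Since $F_{\psi_0}\ge D_{S_0}$, inequalities (\ref{false}) and (\ref{true}) give $|S_0|\le m$ for a deterministic $m=O(n/\sqrt{\log n})$.

\emph{The final match is the identity.} Suppose instead that the final $\psi$ moves a set $S\subseteq S_0$ of size $k>0$. All vertices of $S$ are nonseeds, so the stopping condition and (\ref{false}) give
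\[
F_\psi=\sum_{w\in S}d(w,\psi)-\sum_{e\subseteq S}a_eb_{\psi(e)}\ge(1-\eta/4)\varrho nk-C'k\sqrt{m\log n}=(1-\eta/4-o(1))\varrho nk.
\]
Since $N_k\le nk$, this contradicts the first bound in (\ref{false}).

\emph{The final seed set $U$ has $\Psi(U)=\{\id\}$.} We now know that every nonseed has $d(w,\id)\ge(1-\eta/4)\varrho n$. For every nonempty set $S$ of $k$ nonseeds, (\ref{typ}) and $N_k\ge nk/2$ give
\[
D_S=\sum_{w\in S}d(w,\id)-\sum_{e\subseteq S}a_eb_e\ge\varrho N_k-(\eta/4+o(1))\varrho nk\ge(1-\eta)\varrho N_k.
\]
By (\ref{false}), every other permutation fixing $U$ has more disagreements than $\id$.

\emph{There are few queries.} Each intermediate match arises from $\psi_0$ by correcting its first $t$ cycles in some order; call it $\psi_t$. A queried vertex $w\notin U_0\cup S_0$ has $d(w,\psi_{t(w)})<(1-\eta/4)\varrho n$ for some $t(w)$. We show that whp there are fewer than $\lceil\epsilon n/4\rceil$ such vertices.

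A \emph{record} consists of a permutation $\psi_0$ moving a set $S_0$ of at most $m$ vertices, an order of its cycles, a set $W\subseteq V\setminus S_0$ of size $\lceil\epsilon n/4\rceil$, and an index $t(w)$ for each $w\in W$. There are $n^{O(n)}$ records. For a fixed record, consider
\[
\sum_{w\in W}\big(d(w,\id)-d(w,\psi_{t(w)})\big)=\sum_{w\in W}\sum_{u\in S_0}a_{wu}\big(b_{wu}-b_{w\psi_{t(w)}(u)}\big).
\]
This has mean at most $\varrho nm$. It depends on at most $nm$ independent pairs $(a_e,b_e)$, each with effect $O(1)$. So whp, for all records, it is at most $\varrho nm+O(n\sqrt{m\log n})=o(\varrho n^2)$. Also $\sum_{w\in W}d(w,\id)\ge\varrho(n-1)|W|-3Cn^{3/2}$, by (\ref{typ}) and (\ref{true}). For every record, the average of $d(w,\psi_{t(w)})$ over $W$ is therefore at least $(1-o(1))\varrho n$. This proves the claim, and so
\[
|U|\le\lceil\sigma n\rceil+m+\lceil\epsilon n/4\rceil\le(\sigma^*+\epsilon)n.\qquad\blacksquare
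\]

\begin{remark}\label{above}
\emph{If $c>4$, then (\ref{false}) holds with $U_0=\emptyset$ and small $\eta$. Together with (\ref{true}), it excludes all permutations moving more than $m$ vertices. For $k\le m$, Lemma \ref{mgf} with $\theta=\theta'=\varrho/2$ gives $\p(F_\psi\ge D_S)\le n^{-k(c/4-o(1))}$. Hence whp $\Psi(\emptyset)=\{\Phi\}$, in agreement with the thresholds of \cite{WXY}.}
\end{remark}

\subsection{Proof of Theorem \ref{full}, Part iii}\label{fulliii}

We show that a few pairs of perfectly interchangeable vertices can be planted without noticeably changing the model, and that the two graphs do not reveal where they were planted. A batch rule then leaves some of these pairs unseeded.

\emph{Step 1: The two graphs are nearly independent.} Let $\q$ be the law of two independent Erd\H os-R\'enyi graphs with parameter $p$. We claim that the law of $(G_1,G_2)$ is within $o(1)$ of $\q$ in total variation. The proof is the conditional second moment argument of \cite{WXYt}, which we include for our range of parameters.

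Write $L_S(\pi)$ and $\Upsilon(\pi)$ for $L_S$ and $\Upsilon$ computed with the graphs aligned by $\pi$. The density of $(G_1,G_2)$ with respect to $\q$ is the average of $L_V(\pi)$ over all $\pi$. Let $\widetilde L$ be the average of $L_V(\pi)\mathbf 1_{\Upsilon(\pi)}$. Since $\E_\q\widetilde L=\p(\Upsilon)\to1$, it suffices to prove that $\E_\q\widetilde L^2\le1+o(1)$.

Suppose $\pi^{-1}\pi'$ has a set $S$ of $k$ fixed points, and has $j$ cycles of length two. Under $\q$, the product $L_V(\pi)L_V(\pi')$ splits into independent factors, one for each orbit of $\pi^{-1}\pi'$ on vertex pairs. An orbit of length $\ell$ contributes a factor with mean $1+\varrho^{2\ell}$, because the kernel $1+\varrho xy$ has eigenvalues $1$ and $\varrho$. Outside $\binom S2$ there are $j$ orbits of length one and at most $(k+2j)^2+n$ orbits of length two. Since $k+2j\le n$, all orbits outside $\binom S2$ together contribute at most
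\[
\exp\big\{\varrho^2j+\varrho^4((k+2j)^2+n)+\varrho^6n^2\big\}=e^{o(1)(k+j+1)}.
\]
Inside $\binom S2$ the product is $L_S(\pi)^2$. Of the event $\Upsilon(\pi)$, we keep only the upper bound on $L_S(\pi)$ given by (\ref{LS}). As $\E_\q L_S(\pi)=1$, this part contributes at most
\[
H_k:=\min\Big\{e^{\varrho^2k^2/2},\ \exp\Big(\frac c4\cdot\frac{k^2}n\log n+o(n\log n)\Big)\Big\}.
\]
The first expression is $e^{o(k)}$ for $k\le\sqrt n$, and is at most $k^{k/2}$ for $\sqrt n<k\le n/8$. The second is at most $k^{(c/4+o(1))k}$ for $k>n/8$. Thus $H_k\le e^kk^{(1-\xi)k}$ for a fixed $\xi>0$, and $H_k\le1+o(1)$ for each fixed $k$.

A uniform permutation has the values $(k,j)$ with probability at most $1/(k!\,j!)$. The terms of $\E_\q\widetilde L^2$ are therefore dominated by a summable function of $(k,j)$, and any fixed finite set of terms contributes at most $1+o(1)$. The claim follows.

\emph{Step 2: Scrambling a random pair changes the model little.} Let $T_{vw}$ be the following random operation on $G_1$: independently for each $u\notin\{v,w\}$, exchange $A_{vu}$ and $A_{wu}$ with probability $\frac12$. Let $T$ apply $T_{vw}$ to a uniformly random pair. We claim that $T$ changes the law of $(A,B)$, and hence that of $(G_1,G_2,\Phi)$, by $o(1)$ in total variation.

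After $T_{vw}$, the law of $(A,B)$ has density $R_{vw}=\prod_{u\ne v,w}(1+\zeta_{vwu})$ with respect to $\p$, where
\begin{align*}
\zeta_{vwu}&=\frac12\left(\frac{(1+\varrho a_{wu}b_{vu})(1+\varrho a_{vu}b_{wu})}{(1+\varrho a_{vu}b_{vu})(1+\varrho a_{wu}b_{wu})}-1\right)\\
&=-\frac\varrho2(a_{vu}-a_{wu})(b_{vu}-b_{wu})+O(\varrho^2).
\end{align*}
For distinct $u,v,w,w'$, we have
\[
\E\zeta_{vwu}=0,\qquad\E\zeta_{vwu}^2=\varrho^2+O(\varrho^3),\qquad\E\zeta_{vwu}\zeta_{vw'u}=\varrho^2/4+O(\varrho^3).
\]
Under the scrambled law, $\log R_{vw}$ is a sum of $n-2$ independent terms of size $O(\varrho)$. Each has mean $\E[(1+\zeta)\log(1+\zeta)]=\varrho^2/2+O(\varrho^3)$. So $\log R_{vw}$ has mean $(c/2+o(1))\log n$ and variance $O(\log n)$. Since $c/2<1+c/4$, the truncation $\widetilde R_{vw}=R_{vw}\mathbf 1\{R_{vw}\le n^{1+c/4}\}$ has $\E\widetilde R_{vw}\to1$. Moreover, for distinct $v,w,v',w'$,
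\[
\E\widetilde R_{vw}^2\le n^{1+c/4},\qquad\E R_{vw}R_{vw'}=n^{c/4+o(1)},\qquad\E R_{vw}R_{v'w'}=1+o(1).
\]
For the last two estimates, set aside the at most four factors in which $u$ belongs to the other pair. Each of these is $1+O(\varrho)$, and the remaining factors are independent over $u$.

For two independent uniform pairs, the three cases have probabilities $O(n^{-2})$, $O(n^{-1})$ and $1-o(1)$. As $c<4$, the average of $\widetilde R_{vw}$ over all pairs has second moment $1+o(1)$. Hence the average of $R_{vw}$ tends to $1$ in $L^1$, which proves the claim. A Markov operation does not increase total variation distance, so the claim also holds for $T^k$, for each fixed $k$.

\emph{Step 3: Failure in the scrambled model.} Fix $k$. By Step 2, it suffices to bound the success probability after applying $T^k$. Whp the $k$ scrambled pairs are disjoint. Condition on such pairs, and let $\tau$ be the transposition of one of them.

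Before scrambling, $(\tau G_1,G_2,\Phi\tau)$ has the same law as $(G_1,G_2,\Phi)$. Relabeling by $\tau$ commutes with scrambling the other pairs, and it is absorbed by scrambling its own pair. So after scrambling, $(G_1,G_2,\Phi\tau)$ has the same law as $(G_1,G_2,\Phi)$.

Let $h$ be the number of scrambled pairs that avoid the seed set selected by the batch rule. This number is determined by the graphs, the pairs and the rule's own randomness. The corresponding transpositions generate a group of order $2^h$, which preserves both $\Phi|_U$ and the posterior law of $\Phi$. Any estimator therefore succeeds with conditional probability at most $2^{-h}$.

Each $T_{vw}$ acts on $G_1$ without using $\Phi$, and it preserves $\q$. By Step 1, the joint law of the scrambled graphs and the $k$ pairs is thus within $o(1)$ of a law under which the pairs are i.i.d.\ uniform and independent of the graphs. At least $\epsilon n$ vertices are nonseeds, so
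\[
\E2^{-h}\le(1-\epsilon^2/2)^k+o(1).
\]
The success probability in the original model is therefore at most $(1-\epsilon^2/2)^k+o(1)$. Since $k$ is arbitrary, it tends to $0$. $\blacksquare$

\end{document}
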